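# On the limits of doubly robust estimation with Cox censoring weights, competing risks and normal covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the doubly robust estimator of the average treatment effect proposed by Ozenne, Scheike, Stærk and Gerds, which uses Cox models for censoring and for two cause-specific hazards. We assume normal covariates, linear predictors, and baseline hazards bounded above and below. Let $\rho$ be the distance from the limit of the fitted censoring coefficients to the triangle whose vertices are zero and the two cause-specific coefficient vectors. Suppose $\rho>0$. If the outcome models are correct and the true censoring hazard is bounded above and below, the estimator diverges faster than any power of $n$. If instead all working models are correct, censoring positivity fails and the local minimax rate is $\exp\{-(1+o(1))(\log\log n)^2/(2\rho^2)\}$, even when the weights are known. We also treat $\rho=0$, and we construct a randomized trial with correct working models in which the Wald test rejects a true null hypothesis with probability tending to one.

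## 1 Introduction

Doubly robust estimators are used to protect an analysis against a wrong working model. For right-censored competing risks data, Ozenne et al. (2020) combine a logistic model for treatment with Cox models for the event of interest, the competing event and censoring. Their main addition is an augmentation term for censoring. By the third condition of their Theorem 1, it makes the estimator consistent under a wrong censoring model, provided that the outcome models are correct. Their simulations use normal covariates and Cox models.

In this article we ask how much protection is available with normal covariates. A logistic weight grows exponentially in its linear predictor and has all moments. A Cox censoring weight grows doubly exponentially. It stays under control only if the subjects who would receive large weights first leave the risk set through one of the two events. This leads to a geometric criterion, which we use to prove three results.

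1. With correct outcome models and a censoring hazard bounded above and below, we determine when the estimator is consistent, except at one critical value. The failures are counterexamples to the third condition above, which needs a further assumption.
2. With all models correct, we find the exponent of the optimal rate whenever it is slower than $n^{-1/2}$. The estimator attains this rate, which can be slower than every power of $n$.
3. In an example with all models correct, the coverage of the Wald interval based on the simplified variance estimator of Ozenne et al. tends to zero.

In the last two results censoring follows a Cox model with normal covariates, so positivity generally fails.

That extreme weights can harm doubly robust estimators is well known (Kang and Schafer, 2007; Robins et al., 2007), and an example of divergence with fully grown random forests appears in arXiv:2612.06569. Khan and Tamer (2010) showed that weak overlap can rule out root-$n$ estimation. Ma and Wang (2020), Heiler and Kazak (2021) and Dorn (2025) analyse treatment weights with a finite moment of order larger than one. The polynomial rates on one edge of our triangle are analogous to theirs. Outside the triangle the weights have no such moment.

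The closest work is Tenkorang et al. (2026). For a contrast of restricted mean survival times, they show that the efficiency bound is infinite with one normal covariate, a constant event hazard and Cox censoring. In our terms their triangle is a single point. We obtain the criterion for covariate-dependent competing hazards, matching rates, and the behaviour of the fitted estimator under misspecification.

Section 2 describes the setting and Section 3 recalls the estimator. Section 4 states the results, and Section 5 discusses their scope. Proofs are in the appendix.

## 2 Competing risk setting

### 2.1 Notation and target parameter

We observe $n$ independent copies of $(\tilde T,\tilde\Delta,A,W)$. Here $A$ is a binary treatment, $W\in\mathbb R^d$ is a vector of baseline covariates, $\tilde T=T\wedge C$, and $\tilde\Delta=\Delta 1\{T\le C\}$ with event type $\Delta\in\{1,2\}$. Given $(A,W)$, the censoring time $C$ is independent of $(T,\Delta)$.

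The conditional hazards of the two causes and of censoring are $\lambda_1,\lambda_2,\lambda_C$, with integrals $\Lambda_1,\Lambda_2,\Lambda_C$. Put
$$\Lambda=\Lambda_1+\Lambda_2,\qquad S=e^{-\Lambda},\qquad G=e^{-\Lambda_C},\qquad F_1(t)=\int_0^tS\,d\Lambda_1,$$
and $\pi(w)=P(A=1\mid W=w)$. For a fixed horizon $\tau$, the outcome is $Y=1\{T\le\tau,\Delta=1\}$. The target is
$$\Psi=E[F_1(\tau\mid1,W)-F_1(\tau\mid0,W)],$$
which is the average treatment effect under the usual causal assumptions.

We write $f\asymp g$ when $f/g$ lies between two positive constants for all $t\le\tau$, $a$ and $w$. We write $Z_n\le n^{b+o_p(1)}$ when $P(Z_n\le n^{b+\delta})\to1$ for every $\delta>0$.

### 2.2 Modeling

Throughout we assume that, for some vectors $b_\pi,\beta_1,\beta_2$,
$$W\sim N(0,I_d),\qquad \frac{\pi(w)}{1-\pi(w)}\asymp e^{b_\pi'w},\qquad \lambda_j(t\mid a,w)\asymp e^{\beta_j'w}\quad(j=1,2).\tag{1}$$
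Censoring satisfies one of two conditions.

- **(B)** The hazard is bounded above and below: $\lambda_C\asymp1$.
- **(C)** The hazard follows a Cox model in $(A,W)$, with a baseline hazard bounded above and below.

Condition (B) implies the positivity assumption $G(\tau\mid A,W)>\epsilon$ of Ozenne et al. Under (C), that assumption fails unless censoring is free of $W$.

The working models are a logistic regression of $A$ on $(1,W)$ and three Cox regressions on $(A,W)$. They are fitted by maximum likelihood, and by partial likelihood with Breslow's estimator on $[0,\tau]$. Whether or not they are correct, the fits have limits (Lemma 1). We write the limit of the fitted cumulative censoring hazard as
$$\Gamma(t\mid a,w)=\Gamma_0(t)e^{\gamma_Aa+\gamma'w}.$$
Under (C) we have $\Gamma=\Lambda_C$.

### 2.3 The triangle

Define
$$\mathcal B=\{\theta_1\beta_1+\theta_2\beta_2:\ \theta_1,\theta_2\ge0,\ \theta_1+\theta_2\le1\},\qquad \rho=\min_{b\in\mathcal B}|\gamma-b|.$$
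Thus $\rho$ is the residual standard deviation of the censoring predictor after a constrained regression on the two outcome predictors. We distinguish three cases.

- $\gamma$ is *inside* if it has a representation as above with $\theta_1+\theta_2<1$.
- $\gamma$ is *on the edge* if it belongs to $\mathcal B$ and is not inside.
- $\gamma$ is *outside* if $\rho>0$.

For $d\ge3$, almost every vector is outside. On the edge the baseline hazards also matter, through
$$\alpha=\inf_{0<t\le\tau,\,a,\,w}\frac{\Lambda(t\mid a,w)}{\Gamma(t\mid a,w)}.$$
There $0<\alpha<\infty$, because $\gamma'w\le\max_j\beta_j'w$.

## 3 The estimator of the average treatment effect

Let $\hat G=e^{-\hat\Lambda_C}$, $\hat S=e^{-\hat\Lambda}$ and $\hat F_1(t)=\int_0^t\hat S(s-)\,d\hat\Lambda_1(s)$. Put
$$\hat h(t)=\frac{\hat F_1(\tau)-\hat F_1(t)}{\hat S(t)},\qquad \hat\omega=\frac A{\hat\pi(W)}-\frac{1-A}{1-\hat\pi(W)},$$
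where the arguments $(A,W)$ are suppressed. The AIPTW,AIPCW estimator of Ozenne et al. is $\hat\Psi=n^{-1}\sum_i\hat\xi_i$, with
$$\begin{aligned}
\hat\xi&=\hat F_1(\tau\mid1,W)-\hat F_1(\tau\mid0,W)+\hat\omega\hat X,\\
\hat X&=\frac{1\{\tilde T\le\tau,\tilde\Delta=1\}}{\hat G(\tilde T)}+\int_0^{\tilde T\wedge\tau}\frac{\hat h}{\hat G}\,(dN^C-d\hat\Lambda_C)-\hat h(0),
\end{aligned}\tag{2}$$
and $N^C(t)=1\{\tilde T\le t,\tilde\Delta=0\}$. For correct working models, their Remark 1 proposes the variance estimator $\hat\sigma^2=n^{-1}\sum_i(\hat\xi_i-\hat\Psi)^2$.

## 4 Asymptotic properties

### 4.1 Consistency under a wrong censoring model

**Theorem 1.** *Assume (1) and (B), and let both cause-specific Cox models be correct. The treatment model may be right or wrong.*

1. *If $\gamma$ is inside, then $|\hat\Psi-\Psi|\le n^{-1/2+o_p(1)}$.*
2. *If $\gamma$ is on the edge and $\alpha>1$, then $\hat\Psi$ is consistent. If $\gamma$ is on the edge and $\alpha<1$, then $\log|\hat\Psi|/\log n\to1/\alpha-1$ in probability.*
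3. *If $\gamma$ is outside, then $|\hat\Psi|\to\infty$ and*
$$\frac{\log\log|\hat\Psi|}{\sqrt{2\log n}}\to\rho\quad\text{in probability.}$$

The proof is in Appendix B. The augmentation gives each limiting summand the right conditional mean, but the summand need not be integrable. Outside the triangle a single subject dominates the sum, as Darling (1952) found for independent sums with slowly varying tails. The main work is to show that this subject's augmentation term does not cancel its weight.

A small amount of misspecification is enough.

**Corollary 1.** *Take $\pi=1/2$, any cause-specific Cox models satisfying (1), and any $\gamma_0\notin\mathcal B$. Let $\lambda_C$ be $e^{\gamma_0'w}$ clipped to $[1/M,M]$. For every sufficiently large fixed $M$, case 3 of Theorem 1 applies.*

In this trial both positivity assumptions hold and the outcome and treatment models are correct. The censoring hazard has the Cox form for all but an arbitrarily small fraction of the population. The consistency theorem of Ozenne et al. therefore needs a condition on the limiting weights $e^\Gamma$, in addition to its condition on the true weights $1/G$.

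### 4.2 The best possible rate

Let $P$ satisfy (1) and (C), with all four working models correct. Let $\mathcal N_n$ contain the laws with the same covariate, treatment and censoring distributions whose cause-specific hazards lie between $1-1/\log n$ and $1+1/\log n$ times those of $P$. The treatment and censoring models are correct throughout $\mathcal N_n$. Define
$$r_n=\begin{cases}
n^{-1/2},&\gamma\text{ inside, or on the edge with }\alpha\ge1,\\
n^{-\alpha/(1+\alpha)},&\gamma\text{ on the edge with }\alpha<1,\\
\exp\{-(\log\log n)^2/(2\rho^2)\},&\gamma\text{ outside.}
\end{cases}$$

**Theorem 2.** *For such a law $P$ and every $\delta\in(0,1)$:*

1. $\sup_{Q\in\mathcal N_n}Q\{|\hat\Psi-\Psi(Q)|>r_n^{1-\delta}\}\to0$.
2. *In the last two cases of the definition of $r_n$, every estimator $\tilde\Psi$, even one that knows $\pi$ and $G$, satisfies*
$$\liminf_n\sup_{Q\in\mathcal N_n}Q\{|\tilde\Psi-\Psi(Q)|\ge r_n^{1+\delta}\}\ge\tfrac12.$$
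*In these cases, every interval with coverage at least $0.95$ throughout $\mathcal N_n$ has length at least $r_n^{1+\delta}$ with $P$-probability at least $0.9-o(1)$.*

The lower bound is a two-point argument in the manner of Le Cam. We change the hazard of cause 1 only where no subject is likely to remain under observation. Appendix C gives the proof.

At $P$, the G-formula has error at most $n^{-1/2+o_p(1)}$. Outside the triangle, an interval that allows even a vanishing relative error in the outcome hazards cannot shrink at any polynomial rate.

**Remark 1.** The simulations of Ozenne et al. also include squared covariates. Add terms $\sum_kc_{jk}w_k^2$ to the log hazards, $j\in\{1,2,C\}$, and suppose that $\kappa=c_{Ck}-\max(0,c_{1k},c_{2k})>0$ for some $k$. With $\pi$ and $G$ known and the outcome hazards unrestricted, the minimax error is then at least $(\log n)^{-1/(2\kappa)-o(1)}$. This is also proved in Appendix C.

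### 4.3 Coverage of the Wald interval

**Theorem 3.** *Let $W\sim N(0,1)$ and $\pi=1/2$. Let $\lambda_1$ and $\lambda_2$ be positive constants, and let $\lambda_C=e^{\gamma_AA+\gamma W}$ with $\gamma>0$ and $\gamma_A>\gamma^2$. All four working models are then correct and $\Psi=0$. Nevertheless,*
$$\sqrt n\,\hat\Psi/\hat\sigma\to-\infty\quad\text{in probability.}$$

Hence the type I error tends to one and the coverage tends to zero. Among heavily weighted subjects, frequent negative contributions are balanced in expectation by rare, much larger positive ones. The sample contains too few of the latter. Appendix D shows that the imbalance exceeds the estimated standard error by a factor of order at least $\log\log n$. Growth this slow is compatible with good coverage in simulations.

### 4.4 Capped weights

Capping weights is a standard remedy (see Dorn, 2025). Here one cap removes the divergence and, except on the edge, retains the rate of Theorem 2.

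**Proposition 1.** *Replace $\hat\Lambda_C$ everywhere in (2) by $\min(\hat\Lambda_C,\log n/\log\log n)$. Under the assumptions of Theorem 1, the resulting estimator has error at most $n^{-1/2+o_p(1)}$ for every $\gamma$. Under the assumptions of Theorem 2, it is consistent, and it satisfies part 1 of that theorem when $\gamma$ is inside or outside.*

## 5 Discussion

With normal covariates, a censoring coefficient outside the triangle leaves two outcomes in the settings we studied. If the true censoring hazard is bounded above and below, the estimator diverges. If the Cox censoring model is true, no estimator has a polynomial rate uniformly over $\mathcal N_n$. The first problem is removed by capping. The second can only be avoided by restricting the outcome model or changing the target. The competing event helps in both, since it adds a vertex to $\mathcal B$.

The relevant covariate values occur at registry sample sizes. If $\Gamma(\tau\mid a,w)=0.3e^w$, a subject with $w=4$ who is followed until $\tau$ has censoring weight above $10^7$. A standard normal variable exceeds 4 about once in 32,000 draws.

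The estimator is invariant under increasing changes of the time scale, so our results also cover Weibull baselines with a common shape. We have not treated $\alpha=1$ in Theorem 1, non-normal covariates, or variance estimators other than $\hat\sigma^2$. Our rates are sharp to first order in the exponent.

## Appendix

The letters $c$ and $K$ denote positive constants that may change from line to line.

### A Preliminary results

**Lemma 1.** *Under (1) and either (B) or (C), the fitted coefficients and Breslow estimators are within $O_p(n^{-1/2})$ of their population versions, uniformly on $[0,\tau]$. The population baseline hazards are bounded above and below. The same holds along any sequence $Q_n\in\mathcal N_n$.*

*Proof.* We follow the usual argument (Struthers and Kalbfleisch, 1986; Lin and Wei, 1989), allowing unbounded covariates. Let $Z=(A,W)$, let $N$ be the observed counting process being modelled, and let $\lambda$ be its hazard. Put $s_k(b,t)=E[1\{\tilde T\ge t\}Z^{\otimes k}e^{b'Z}]$. The population criterion is
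$$E[b'ZN(\tau)]-\int_0^\tau\log s_0(b,t)\,dEN(t).$$
Both among those at risk and among those failing, $Z$ has support $\{0,1\}\times\mathbb R^d$. The criterion therefore has a negative definite Hessian and tends to $-\infty$ along every ray. Let $b^*$ be its maximizer.

For bounded $b$ and $k\le2$, the functions defining $s_k$ form VC-type classes with envelope $Ke^{K|W|}$. Their empirical means are uniformly within $O_p(n^{-1/2})$ of $s_k$ (van der Vaart and Wellner, 1996, Theorem 2.14.1), and $s_0$ is bounded below. Thus the normalized score at $b^*$ is $O_p(n^{-1/2})$ and the Hessian converges locally uniformly. Concavity gives $\hat b-b^*=O_p(n^{-1/2})$.

Replacing Breslow's denominator by $s_0(b^*,t)$ costs $O_p(n^{-1/2})$ and leaves an empirical mean over a bounded VC-type class. Its expectation has derivative $E[1\{\tilde T\ge t\}\lambda(t)]/s_0(b^*,t)\asymp1$. The logistic fit is handled by the same concavity argument.

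Along $Q_n$, the distribution of the envelope is unchanged. The population criteria and Hessians converge to those of $P$ by dominated convergence. Hence the maximizers converge, and all the bounds remain valid. ∎

Let $\xi,\omega,X,h$ be the quantities of Section 3 computed from these population versions. Then $1\le|\omega|\le Ke^{K|W|}$, so $\omega$ has all moments. Also $0\le h\le1$, $h(\tau)=0$, and
$$h'=h\lambda_2^*-(1-h)\lambda_1^*,\tag{3}$$
where $\lambda_j^*$ are the population working hazards.

Put $\tilde T_\tau=\tilde T\wedge\tau$, $U=\Gamma(\tilde T_\tau)$, $V=e^U$, and $D(t)=h(t)1\{T>t\}+Y1\{T\le t\}$. Integration by parts gives a standard form of the augmented outcome (cf. van der Laan and Robins, 2003):
$$X=D(\tilde T_\tau)V-\int_0^{\tilde T_\tau}h\,de^\Gamma-h(0)=\int_0^\tau1\{C\ge t\}e^{\Gamma(t)}\,dD(t).\tag{4}$$
The first expression gives $|X|\le V$, and so $|\xi|\le2|\omega|V$. The second gives
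$$E[X\mid A,W]=E\Big[\int_0^\tau Ge^\Gamma\,dD\ \Big|\ A,W\Big].\tag{5}$$
If the outcome models are correct, $D$ is a martingale given $(A,W)$, and (5) is zero. If $\Gamma=\Lambda_C$, then (5) equals $F_1(\tau)-h(0)$. Hence, *provided that $\xi$ is integrable*, $E\xi=\Psi$ when the outcome models are correct or when the treatment and censoring models are correct.

**Lemma 2.** *In the setting of Lemma 1, $\max_i|\hat\xi_i-\xi_i|/V_i\le n^{-1/2+o_p(1)}$. This remains true when $\hat\Lambda_C$ and $\Gamma$ are capped at a common level.*

*Proof.* With probability tending to one, all $|W_i|\le2\sqrt{\log n}$, and on this ball $e^{K|w|}=n^{o(1)}$. There the population cumulative hazards and $\omega$ are at most $n^{o(1)}$ in size. By (3), so is the total variation of $h$.

Write $\varepsilon$ for any bound of order $n^{-1/2+o_p(1)}$. By Lemma 1, the fitted cumulative hazards and $\hat\omega$ have uniform error $\varepsilon$ on the ball. In
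$$\hat h(t)=\int_{(t,\tau]}e^{\hat\Lambda(t)-\hat\Lambda(s-)}\,d\hat\Lambda_1(s),$$
replace the integrand by its population version and integrate by parts. This gives $|\hat h-h|\le\varepsilon$ uniformly, which also covers $\hat F_1(\tau)=\hat h(0)$.

It remains to treat $\int_0^{\tilde T_\tau}\hat he^{\hat\Lambda_C}d\hat\Lambda_C$. Since $\Gamma$ is continuous, the jumps of $\hat\Lambda_C$ are at most $\varepsilon$. Hence $e^{\hat\Lambda_C}d\hat\Lambda_C=(1+O(\varepsilon))\,de^{\hat\Lambda_C}$, a measure of mass $O(V)$ on $[0,\tilde T_\tau]$. Replace $\hat h$ by $h$ and integrate by parts, using $|e^{\hat\Lambda_C}-e^\Gamma|\le\varepsilon V$. The total error is $\varepsilon V$. Capping preserves continuity and does not increase $|\hat\Lambda_C-\Gamma|$. ∎

Let $t_u=t_u(A,W)=\inf\{t\le\tau:\Gamma(t)>u\}$, with $\inf\emptyset=\tau$, and define
$$p(u)=P\{\Gamma(T\wedge\tau)>u\}=E[S(t_u)1\{t_u<\tau\}].$$

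**Lemma 3.** *Assume (1), either (B) or (C), and correct outcome models. As $u\to\infty$:*

- *inside, $p(u)\le K\exp(-cu^{1+c})$;*
- *on the edge, $p(u)\le e^{-\alpha u}$ and $\log p(u)\sim-\alpha u$;*
- *outside, $\log p(u)\sim-(\log u)^2/(2\rho^2)$.*

*In the last two cases, for each $\delta>0$ there are $a$, $\tau'<\tau$ and $K$ such that, for large $u$,*
$$P\{A=a,\ |W|\le K\log u,\ t_u<T\wedge\tau'\}\ge p(u)^{1+\delta}.\tag{6}$$

*Proof.* Put $m(w)=\max(1,e^{\beta_1'w},e^{\beta_2'w})$ and
$$f(w)=\gamma'w-\log m(w)=\min_{b\in\mathcal B}(\gamma-b)'w.$$
We have $c(m-1)\le\lambda_1+\lambda_2\le Km$. When $t_u<\tau$, we also have $t_u\asymp ue^{-\gamma'w}$. Therefore
$$S(t_u)1\{t_u<\tau\}\le K\exp(-cue^{-f(w)}).\tag{7}$$

*Inside.* For some $\theta\in(0,1)$, $e^{\gamma'w}\le m^\theta$. Then $t_u<\tau$ forces $m^\theta\ge cu$, so $ue^{-f}\ge um^{1-\theta}\ge cu^{1/\theta}$. Apply (7).

*Outside.* Let $b_0$ be the projection of $\gamma$ on $\mathcal B$, and let $v=(\gamma-b_0)/\rho$. Then $f(w)\le\rho v'w$ and $f(v)=\rho$. By (7),
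$$p(u)\le P(\rho v'W>\log u-3\log\log u)+Ke^{-c(\log u)^3},$$
which gives the upper bound.

The function $f$ is Lipschitz and positively homogeneous. On the unit ball centred at $(\log u+L)v/\rho$ we thus have $f\ge\log u+L-K$. For a large fixed $L$, this implies $t_u<\tau/(2m)$ and $S(t_u)\ge c$ in both arms. The ball has probability $\exp\{-(\log u)^2/(2\rho^2)+O(\log u)\}$, and on it each arm has conditional probability at least $u^{-K}$. This proves the lower bound and (6).

*Edge.* The definition of $\alpha$ gives $S(t_u)\le e^{-\alpha u}$ when $t_u<\tau$. For the lower bound, note that the minimum of $\theta_1+\theta_2$ over nonnegative representations of $\gamma$ equals one. By linear programming duality, there is $v$ with $\gamma'v=1$ and $\beta_j'v\le1$ for both $j$.

Fix $\eta>0$ and choose $(t_0,a,w_0)$ with $0<t_0<\tau$ at which $\Lambda/\Gamma<\alpha(1+\eta)$. This ratio does not increase along $w_0+rv$, $r\ge0$. Choose $r=\log u+O(1)$ so that $\Gamma(t_0\mid a,w_0+rv)=(1+\eta)u$. On a ball of small fixed radius around this point, $t_u<t_0$ and $\Lambda(t_0)\le\alpha(1+\eta)^3u$. The probability that $A=a$ and $W$ lies in this ball is at least $e^{-K(\log u)^2}$. Taking $\eta$ small proves the lower bound and (6). ∎

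The next lemma rules out cancellation. Let $\ell(w)=c_0e^{-L|w|}$, where $L=\max(|\beta_1|,|\beta_2|,|\gamma|)$ and $c_0$ is any constant small enough that $\ell\cdot(\lambda_1+\lambda_2+\partial_t\Gamma)\le1$. Call a subject *uncensored* if $C\ge T\wedge\tau$.

**Lemma 4.** *Under the assumptions of Lemma 3, $\min(h,1-h)\ge c\ell^2$ on $[0,\tau-\ell]$. An uncensored subject with $U\ge2$ has $|X|\ge c\ell^2V$.*

*Proof.* Now $h(t)=P(Y=1\mid T>t,A,W)$. Given $T>t$, each cause occurs in $(t,t+\ell]$ with probability at least $c\ell e^{-L|w|}$. This proves the first claim. For an uncensored subject, (4) becomes
$$X=Y-h(0)+\int_0^{\tilde T_\tau}(Y-h)\,de^\Gamma.$$
All terms have the same sign. Integrating only up to $\tilde T_\tau-\ell$, where $\Gamma\ge U-1$, gives $|X|\ge c\ell^2(e^{U-1}-1)$. ∎

### B Proof of Theorem 1 and Corollary 1

Let $R=SG$ and $q(u)=P(U>u)=E[R(t_u)1\{t_u<\tau\}]$. By (B), $cp\le q\le p$.

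**Inside.** By Lemma 3, $V$ has all moments. Thus $\xi$ has mean $\Psi$ and finite variance, and Lemma 2 gives the claim.

**Edge.** We have $EV^r<\infty$ for $r<\alpha$. If $\alpha>1$, Hölder's inequality shows that $\xi$ is integrable. The law of large numbers and Lemma 2 give consistency.

Let $\alpha<1$. For $r<\alpha$ we have $(\sum V_i)^r\le\sum V_i^r=O_p(n)$, so $\sum V_i\le n^{1/\alpha+o_p(1)}$. Since $\max_i|\omega_i|\le n^{o_p(1)}$, this gives the upper bound on $|\hat\Psi|$. It also gives
$$\textstyle\sum_i|\hat\xi_i-\xi_i|\le n^{1/\alpha-1/2+o_p(1)}.\tag{8}$$
Intersect the event in (6) with $\{C>\tau\}$, which costs a constant factor, and apply Lemma 4. It follows that $P(|\xi|>y)\ge y^{-\alpha-o(1)}$.

The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that
$$\sup_zP\Big(z\le\sum_i\xi_i\le z+y\Big)\le K\Big[n\big\{1-\sup_zP(z\le\xi\le z+y)\big\}\Big]^{-1/2}.$$
An interval of length $y$ either lies in $[-2y,2y]$ or misses $[-y,y]$. For large $y$, the expression in braces is therefore at least $P(|\xi|>2y)$. Take $y=n^{1/\alpha-\delta}$ with $0<\delta<1/2$. Then $P(|\sum\xi_i|\le y/2)\to0$, and (8) completes this case.

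**Outside.** We first prove that, as $u\to\infty$,
$$P\{u<U\le u+(\log u)^3\}=o(q(u)),\tag{9}$$
$$P\{U>u,\ \text{censored}\}=o(q(u)).\tag{10}$$
By (1), a bounded translation of $w$ changes $\pi$ and $1-\pi$ by bounded factors. We use this in both proofs.

*Proof of (9).* Write $l=\log u$. Since $q(u)\ge e^{-Kl^2}$, we may discard all $w$ with $|w|>l^2$. By (7), we may also discard those with $ue^{-f(w)}>l^3$.

Suppose first that $\tilde T<\tau$. A subject at risk at $t_u$ must then leave within a time $Kl^3e^{-\gamma'w}$. The total exit hazard is at most $Km$, so this has conditional probability at most $Kl^3e^{-f}\le Kl^6/u$. The contribution to (9) is at most $Kl^6q(u)/u$.

Suppose next that $\tilde T\ge\tau$. In arm $a$, the covariate lies in the set $J_a$ of retained $w$ with $u<\Gamma(\tau\mid a,w)\le u+l^3$. On $J_a$, the value $\gamma'w$ ranges over an interval shorter than $l^3/u$, and $m=e^{\gamma'w-f}\le Kl^3$. The translates
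$$J_a+k\,\frac{l^3}{u}\,\frac{\gamma}{|\gamma|^2},\qquad k=0,\dots,\lfloor u/l^6\rfloor,$$
are disjoint, and $\Gamma(\tau)>u$ on all of them.

Each translation has length at most $Kl^{-3}$. It changes the log of the normal density by $O(1)$. By the Cox form, it also changes $\Lambda(\tau)$ by $O(ml^{-3})=O(1)$. Moreover $G(\tau)\asymp1$. Hence
$$q(u)\ge c\,(u/l^6)\,P(A=a,\ W\in J_a,\ \tilde T\ge\tau),$$
which proves (9).

*Proof of (10).* For $t\ge t_u$ we have $R(t)\le KR(t_u)e^{-cm(t-t_u)}$. As $\lambda_C\le K$, the probability in (10) is at most
$$KE\big[R(t_u)1\{t_u<\tau\}\min(1/m,\ \tau-t_u)\big].$$
Fix $\eta>0$ and let $\mathcal E=\{(a,w):m\le1/\eta,\ t_u\le\tau-\eta\}$. The complement of $\mathcal E$ contributes at most $K\eta q(u)$.

On $\mathcal E$, we have $\Gamma(\tau)\ge(1+c\eta)u$. Choose $r>0$ with $e^{r|\gamma|^2}<1+c\eta$, and translate $w$ to $w-r\gamma$. After translation, $\Gamma(\tau)>u$ and $R(\tau)\ge c_\eta>0$. The normal density is multiplied by $\exp(r\gamma'w-r^2|\gamma|^2/2)\ge c_\eta u^r$. Thus $q(u)\ge c_\eta u^rP\{(A,W)\in\mathcal E\}$, so $\mathcal E$ contributes $o(q(u))$. Letting $\eta\downarrow0$ proves (10).

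*Conclusion.* Since $\gamma\ne0$, the distribution of $U$ is continuous. Fix $k>0$ and choose $u=u_n$ with $nq(u)=k$. By Lemma 3, $\log u\sim\rho\sqrt{2\log n}$. By (9) and (10), each of the following counts has expectation tending to zero:

- subjects with $u<U_i\le u+(\log u)^3$;
- censored subjects with $U_i>u$;
- pairs $i\ne j$ with $u<U_i\le U_j\le U_i+(\log u)^3$.

For the last count, apply (9) at the level $U_i$ to obtain the bound $n^2q(u)\,o(q(u))$.

With probability at least $1-e^{-k}-o(1)$, therefore, the subject with the largest weight $V_{\max}$ is uncensored and has $U>u$, and every other weight is at most $e^{-(\log u)^3}V_{\max}\le V_{\max}/n^2$. By Lemmas 2 and 4, this subject's $|\hat\xi|$ lies between $n^{-o_p(1)}V_{\max}$ and $n^{o_p(1)}V_{\max}$. The other subjects together contribute at most $n^{-1+o_p(1)}V_{\max}$. As $k$ is arbitrary,
$$\log|\hat\Psi|=\max_iU_i+O_p(\log n).$$
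Finally, Lemma 3 gives $\log\max_iU_i/\sqrt{2\log n}\to\rho$ in probability. ∎

**Proof of Corollary 1.** As $M\to\infty$, the population criterion of the censoring model converges pointwise to that for the unclipped hazard, by dominated convergence. The criteria are concave, and the limit has the unique maximizer $(0,\gamma_0)$. Hence $\gamma\to\gamma_0$. Since $\mathcal B$ is closed, $\gamma$ is outside for large $M$. ∎

### C Proof of Theorem 2, Remark 1 and Proposition 1

Under (C), $U$ is distributed as the minimum of $U_T=\Gamma(T\wedge\tau)$ and a standard exponential variable independent of $(A,W,T)$. Hence
$$P(U>u)=e^{-u}p(u),\qquad E[V1\{U>u\}\mid A,W,T]\le(1+U_T)1\{U_T>u\}.\tag{11}$$
The variable $U_T\le Ke^{\gamma'W}$ has all moments, so $EV\le K$.

**Upper bound.** Take any sequence $Q_n\in\mathcal N_n$. Both (7) and (11) hold under $Q_n$. So do the upper bounds on $p$ in Lemma 3, with $\alpha$ replaced by $\alpha(1-1/\log n)$. By Lemma 2 and $EV\le K$, it suffices to consider $\bar\xi=n^{-1}\sum\xi_i$.

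On the edge, (11) and Hölder's inequality bound $E|\xi|^r$ for each $r<1+\alpha$. Inside they bound all moments. For $1<r\le2$, the inequality of von Bahr and Esseen (1965) gives
$$E|\bar\xi-\Psi|^r\le2n^{1-r}E|\xi-\Psi|^r.$$
Take $r=2$ inside, and $r$ close to $\min(2,1+\alpha)$ on the edge.

Outside, take $u=(\log n)/4$. The centred average of $\xi1\{U\le u\}$ is $O_p(n^{-1/4})$. By (11) and Hölder's inequality, for every $\eta\in(0,1)$,
$$E[|\xi|1\{U>u\}]\le K_\eta\,p(u)^{1-\eta}\le r_n^{1-\eta-o(1)}.$$
In particular $\xi$ is integrable, so $E\xi=\Psi$. Markov's inequality with $\eta<\delta$ proves part 1.

**Lower bound.** Fix $\eta>0$. Put $u=2\log n$ outside, and $u=(1+\eta)\log n/(1+\alpha)$ on the edge. By (11), $nP(U>u)\to0$.

Take $a,\tau',K$ from (6), with $\eta$ in place of $\delta$, and choose $c_0$ so that $2\ell\le\tau-\tau'$. Define $Q_n\in\mathcal N_n$ by multiplying $\lambda_1(t\mid a,w)$ by $1+1/\log n$ on the set
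$$|w|\le K\log u,\qquad t_u<\tau',\qquad t_u<t\le t_u+\ell(w).$$
The two observed-data laws agree outside the event $\{U>u\}$. The total variation distance between the laws of the samples is thus at most $nP(U>u)\to0$.

Let $h$ refer to $P$. Differentiating $F_1^{Q_n}+S^{Q_n}h$ and using (3) gives
$$F_1^{Q_n}(\tau)-F_1(\tau)=\int_0^\tau S^{Q_n}(1-h)(\lambda_1^{Q_n}-\lambda_1)\,dt.$$
On the modified interval, $S^{Q_n}\ge cS(t_u)$, $\lambda_1\ge c\ell$, and $1-h\ge c\ell^2$ by Lemma 4. For each modified $w$, the integral is therefore at least $cS(t_u)\ell^4/\log n\ge u^{-K}S(t_u)$. By (6),
$$|\Psi(Q_n)-\Psi(P)|\ge u^{-K}p(u)^{1+\eta}\ge2r_n^{1+\delta}$$
for small $\eta$ and large $n$.

No estimate can be at distance less than $r_n^{1+\delta}$ from both targets, so the two error probabilities sum to at least $1-o(1)$. An interval with the stated coverage contains both targets with $P$-probability at least $0.9-o(1)$. ∎

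**Proof of Remark 1.** Define $t_u$ from $\Lambda_C$, with $u=2\log n$. On the unit ball centred at $r$ times the $k$th unit vector,
$$\lambda_C/\max(1,\lambda_1,\lambda_2)\ge c\,e^{\kappa r^2-Kr}.$$
For a suitable $r$ with $\kappa r^2=\log u+O(\sqrt{\log u})$, we thus have $t_u<\tau/2$ and $S(t_u)\ge c$ on the ball. The ball has probability $u^{-1/(2\kappa)-o(1)}$.

In arm 1, on this ball and after $t_u$, make either $\lambda_1$ or $\lambda_2$ sufficiently large. The two resulting targets differ by at least $u^{-1/(2\kappa)-o(1)}$. The laws of the samples are within $ne^{-u}=1/n$ in total variation. ∎

**Proof of Proposition 1.** Put $u=\log n/\log\log n$. The capped weights are at most $e^u=n^{o(1)}$. By Chebyshev's inequality and Lemma 2, the estimator is within $n^{-1/2+o_p(1)}$ of the mean of the capped $\xi$. With correct outcome models, (5) shows that this mean is $\Psi$.

In the setting of Theorem 2, the function $k(t)=1-G(t)e^{\Gamma(t)\wedge u}$ is nondecreasing, is at most one, and vanishes until $t_u$. Hence
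$$\Big|\int_0^\tau k\,dD\Big|=\Big|\int_0^\tau\{D(\tau)-D(t)\}\,dk(t)\Big|\le1\{U_T>u\}.$$
By (5) and Hölder's inequality, the bias is at most $K_\eta p(u)^{1-\eta}$ for each $\eta\in(0,1)$. This tends to zero in all cases. It is $o(n^{-1/2})$ inside. Outside it is at most $r_n^{1-\eta-o(1)}$, because $\log u\sim\log\log n$. ∎

### D Proof of Theorem 3

Here $\xi=2(2A-1)X$, $\Gamma(t)=\lambda_Ct$, and
$$-h'(t)=\lambda_1e^{-(\lambda_1+\lambda_2)(\tau-t)}\asymp1.$$
Let $g(y)=P(\lambda_C\tau>y)$. The normal tail formula and $\gamma_A>\gamma^2$ give, as $y\to\infty$,
$$\frac{g(y+\sqrt y)}{g(y)}\to1,\qquad\frac{g(2y)}{g(y)}\to0,\qquad\frac{y\,P(A=0,\lambda_C\tau>y)}{g(y)}\to0.\tag{12}$$
Define $u=u_n$ by $ne^{-u}g(u)=u$. Since $-\log g(u)=O((\log u)^2)$, we have $e^u=n^{1-o(1)}$.

Split the last integral in (4) as $X=X_0+J-B$. Here $X_0$ is the integral up to $t_u$, and $J$ is the jump at an observed event after $t_u$. The remaining term is
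$$B=1\{U>u\}\int_{t_u}^{\tilde T_\tau}e^\Gamma(-h')\,dt,$$
which lies between two constant multiples of $(V-e^u)_+/\lambda_C$.

*The early part.* Given $(A,W)$, $X_0$ is a martingale integral with mean zero. The jumps of $D$ are at most one and occur at a bounded rate. Hence
$$EX_0^2\le KE\int_0^{t_u}e^{\Gamma(t)}dt\le Ke^{u/2}+\frac Ku\int_{u/2}^ue^yg(y)\,dy\le\frac{Ke^ug(u)}u=\frac{Ke^{2u}}n.$$
The second inequality substitutes $y=\lambda_Ct$ and uses $1/\lambda_C\le\tau/y$. The third uses $g(y)\le Ke^{(u-y)/2}g(u)$, which follows from (12). Thus $\sum\omega_iX_{0i}$ and $(\sum X_{0i}^2)^{1/2}$ are both $O_p(e^u)$.

*The late jumps.* For $x\ge0$, the expected number of events observed by $\tau$ with $U>u+x$ is at most
$$KnE\big[1\{\lambda_C\tau>u\}\,e^{-u-x}/\lambda_C\big]\le Ke^{-x}.$$
There are thus $O_p(1)$ nonzero jumps, and the largest is $O_p(e^u)$. So $\sum|J_i|=O_p(e^u)$.

*The squares of the drift terms.* We have $B\le KV1\{U>u\}/u$. By (11), for $y\ge1$ the expected number of subjects with $V>ye^u$ is at most $u/y$. For $k\ge1$, no weight exceeds $kue^u$ with probability at least $1-1/k$, and
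$$nE[V^21\{e^u<V\le kue^u\}]\le3ku^2e^{2u}.$$
Hence $\sum B_i^2=O_p(e^{2u})$.

*The sum of the drift terms.* By (12), the event $\mathcal E=\{u+\sqrt u<\lambda_C\tau\le2u\}$ has probability $(1+o(1))g(u)$. On $\mathcal E$, we have $P(V>ye^u\mid A,W)\ge ce^{-u}/y$ for $1\le y\le\sqrt u$. Put
$$Z=1_{\mathcal E}\,\{\min(Ve^{-u},\sqrt u)-1\}_+.$$
Then $nEZ\ge cu\log u$ and $EZ^2\le\sqrt u\,EZ$. By Chebyshev's inequality, $\sum Z_i\ge cu\log u$ with probability tending to one. Since $B\ge ce^uZ/u$, on that event $\sum B_i\ge ce^u\log u$.

*Conclusion.* By (11) and the last limit in (12), with probability tending to one every subject with $U>u$ has $A=1$. With probability tending to one, therefore,
$$\sum_i\xi_i\le-ce^u\log u,$$
while $(\sum\xi_i^2)^{1/2}=O_p(e^u)$. Lemma 2 and $EV<\infty$ give $\sum|\hat\xi_i-\xi_i|\le n^{1/2+o_p(1)}=o_p(e^u)$. Both statements thus hold for $\hat\xi_i$ as well. Since $n\hat\sigma^2\le\sum\hat\xi_i^2$,
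$$\frac{\sqrt n\,\hat\Psi}{\hat\sigma}=\frac{\sum_i\hat\xi_i}{(n\hat\sigma^2)^{1/2}}\to-\infty\quad\text{in probability.}\qquad∎$$
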